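# STABILITY OF AMBIGUOUS LABELINGS IN AUTOMATA RELAXATION: ARBITRARY PAIRWISE COMPATIBILITIES, ALMOST ALL BIASES AND GAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of reward-inaction automata that performs relaxation labeling follows, for small steps, an ordinary differential equation. Linearization does not decide the stability of an ambiguous stationary labeling whose eigenvalues are imaginary. This case is treated here for an arbitrary fixed table of compatibilities, which may be sparse, asymmetric or all-or-none. Only the label biases and the gains of the automata must avoid a set of measure zero.

When the undecided objects interact in pairs, three explicit conditions are shown to be necessary and sufficient for stability over all polynomial time scales. The main one is that each strongly connected group of undecided objects plays a zero-sum game with signed weights. An exact criterion for Lyapunov stability follows when all linked pairs have opposed interests. It also follows, for compatibilities of any order and for any gains, when at most two objects are undecided. Groups with tertiary relations among their own members are not classified.

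## 1. Introduction

Relaxation labeling looks for an assignment of labels to objects that agrees with a table of compatibilities [2,3]. Thathachar and Sastry [4] gave each object a learning automaton, and Fernández [1] added tertiary compatibilities in order to handle occlusion in stereopsis. The main result of [1], its Lemma 2, makes three assertions about the differential equation of the team:

1) strictly consistent corners are asymptotically stable,
2) stable corners are consistent, and
3) nonconsistent corners and interior zeros are unstable.

The argument for interior zeros is that the Jacobian has zero trace. It gives nothing when all the eigenvalues are imaginary, a case that [1] sets aside as rare. For general compatibilities this case occupies open sets of parameters, and it contains both stable and unstable zeros (Section 6).

The equation is the replicator equation of a game among the objects [5]. It preserves a volume [6], and its asymptotically stable points are exactly the strictly consistent corners [7,8]. These results do not decide whether an ambiguous zero is Lyapunov stable. So and Ma [9] study a spectral notion of neutral stability, required simultaneously for a class of learning rules. Weighted zero-sum games are known to have a first integral and a Hamiltonian structure [10,12,13]. The closest earlier work is Hofbauer's study of two players [10]. The question of whether a stable isolated interior equilibrium forces a rescaled zero-sum game goes back to that work and to Hofbauer and Sigmund [11].

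Here a converse to the Hamiltonian constructions is proved for any number of objects with pairwise interaction. For every table, and almost all biases and gains, stability forces the zero-sum structure, with signed weights, on each strongly connected group. No genericity is asked of the table. This matters in labeling, where most compatibilities vanish and the others often equal one.

The passage from a cubic normal form to instability uses Molchanov's idea of invariant rays [14], and the long-time estimate uses Birkhoff's method [18]. The new ingredient is Lemma 2, which shows that the decisive cubic coefficient can vanish identically only for signed zero-sum tables.

## 2. Consistency and Ambiguity

A weighted labeling $P=(P_1,\dots,P_n)$ gives each object $i$ a probability vector $P_i$ on a finite set of labels. The space of these labelings is $K$. The support for label $\alpha$ at object $i$ is

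$$S_i(\alpha,P)=b_i(\alpha)+R_i(\alpha,P), \tag{1}$$

$$R_i(\alpha,P)=\sum_{j,\beta} r_{ij}(\alpha,\beta)P_j(\beta)+\sum_{j,l,\beta,\gamma} r_{ijl}(\alpha,\beta,\gamma)P_j(\beta)P_l(\gamma)+\cdots \tag{2}$$

The objects in each term are distinct, and terms of any order are allowed. The coefficients $r$ form the *table*. The *bias* $b_i(\alpha)$ is the evidence for a label that does not come from other objects.

Let $\Lambda_i$ be the set of labels used by $P_i$. Object $i$ is *undecided* if $|\Lambda_i|\ge2$. The labelings that use exactly the sets $\Lambda_i$ form the *face* of $P$. A *corner* has no undecided objects. A labeling is *consistent* if every used label has maximal support at its object.

## 3. The Automata Team

At each stage the automata draw labels independently. If automaton $i$ draws $\alpha$ and receives a response $y_i\in[0,1]$, it moves $P_i$ a fraction $a\rho_i y_i$ of the way to the unit vector of $\alpha$. Here $a$ is the step and $\rho_i>0$ is the *gain*.

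The expected response given $\alpha$ is affine in each $P_j$, $j\neq i$, so it has the form of Eq. 1. The mean increment is $a$ times the right side of

$$\dot P_i(\alpha)=\rho_iP_i(\alpha)\Big[S_i(\alpha,P)-\sum_\beta P_i(\beta)S_i(\beta,P)\Big]. \tag{3}$$

The process follows Eq. 3 on bounded time intervals as $a\to0$ [4,5]. Like Lemma 2 of [1], the results below concern this equation. Supports may be any real numbers, since a common increasing affine change of them only alters the unit of time.

**Definition 1)** A zero $P$ of Eq. 3 is *stable* if it is Lyapunov stable in $K$. It is *polynomially stable* if, for all $\varepsilon,N>0$ and all sufficiently small $\delta$, solutions starting within $\delta$ of $P$ remain within $\varepsilon$ for $0\le t\le\delta^{-N}$.

A stable zero is polynomially stable.

## 4. Clusters and Balanced Compatibilities

Fix a face. For each undecided object, let $X_i$ be $\mathbb R^{\Lambda_i}$ modulo constant vectors. Its dual $X_i^*$ consists of the vectors with zero sum. Put $X=\bigoplus X_i$, regard $R_i(\cdot,P)$ as an element of $X_i$, and define

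$$A_{ij}=\frac{\partial R_i}{\partial P_j}:X_j^*\to X_i,\qquad H_i=\rho_i(\operatorname{diag}P_i-P_iP_i^T):X_i\to X_i^*. \tag{4}$$

Thus $A_{ii}=0$. Write $A=(A_{ij})$, $H=\bigoplus H_i$ and $J=AH$.

Draw an arc $j\to i$ when $A_{ij}$ is not identically zero on the face. The strongly connected components of this graph are called *clusters*.

**Definition 2)** The face is *pairwise* if $A$ is constant on it. A cluster $U$ is *pairwise* if the blocks $A_{ij}$, $i,j\in U$, do not depend on the $P_l$, $l\in U$.

A face with at most two undecided objects is pairwise for every table. In the environment of [1], so is any face on which no undecided object uses the null label.

**Definition 3)** A set $U$ of undecided objects is *balanced* at $P$ if there are real weights $c_i\ne0$ with

$$c_iA_{ij}+c_jA_{ji}^T=0,\qquad i,j\in U. \tag{5}$$

A pair $i,j$ is *linked* if it is joined by an arc in at least one direction. It is *opposed* at $P$ if $\operatorname{tr}(A_{ij}H_jA_{ji}H_i)<0$.

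For two labels per object, opposition means that the numbers $A_{ij}$ and $A_{ji}$ have opposite signs.

## 5. Analysis of the Stationary Labelings

Consider the following conditions on a zero $P$.

- **(C1)** At each object, every unused label has strictly less support than the used labels.
- **(C2)** All eigenvalues of $J$ are imaginary.
- **(C3)** Every pairwise cluster is balanced at $P$.

**Theorem 1**

*Fix any table, of any order. For Lebesgue almost all $(b,\rho)$, every zero $P$ of Eq. 3 has the following properties.*

1) *If one of (C1)–(C3) fails, there is $\varepsilon>0$ such that, for all small $\delta$, some solution starting within $\delta$ of $P$ reaches distance $\varepsilon$ in time $O(\delta^{-2})$. In particular, all three conditions are necessary for stability.*

2) *If the face of $P$ is pairwise, then $P$ is polynomially stable if and only if (C1)–(C3) hold.*

**Theorem 2**

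*Fix any table, of any order. In each of the following cases, a zero is stable if and only if it satisfies (C1) and its set of undecided objects is balanced with positive weights:*

1) *for every $\rho$ and almost all $b$, at every zero with at most two undecided objects;*

2) *for almost all $(b,\rho)$, at every zero whose face is pairwise and whose linked pairs are all opposed.*

The proofs appear in Appendix C. They rest on two lemmas, for which some notation is needed.

Let $P$ be a zero on a pairwise face. For another point $x$ of the face, put $v_i=\rho_i^{-1}\log(x_i/P_i)\in X_i$. Then Eq. 3 becomes

$$\dot v_i=\sum_jA_{ij}\nabla\psi_j(v_j),\qquad \psi_j(v)=\rho_j^{-1}\log\sum_\alpha P_j(\alpha)e^{\rho_jv(\alpha)}-P_j\cdot v. \tag{6}$$

Its expansion is

$$\dot v=Jv+\tfrac12AC(v,v)+\tfrac16AD(v,v,v)+O(|v|^4). \tag{7}$$

On any face, pairwise or not, the linear part is $J$. The symmetric forms $H_i,C_i,D_i$ are $\rho_i,\rho_i^2,\rho_i^3$ times the second, third and fourth cumulants under $P_i$, and $H,C,D$ are their direct sums. A form with one argument omitted is regarded as a covector.

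Products of vectors are taken coordinatewise. Within each object,

$$C_i(x,y)=\rho_iH_i(x*y),\qquad x*y=xy-(P_i\cdot x)y-(P_i\cdot y)x. \tag{8}$$

Call $\lambda\neq0$ *admissible* if $\pm\lambda$ are simple eigenvalues of $J$ and $\pm2\lambda$ are not eigenvalues. Choose vectors with

$$AHe_\pm=\pm\lambda e_\pm,\qquad A^THg_\pm=\pm\lambda g_\pm,\qquad H(g_\pm,e_\pm)=1.$$

With $N(z)=(z-J)^{-1}A$, define $L=\Gamma_+-\Gamma_-$, where

$$\begin{aligned}\Gamma_\pm={}&D(g_\pm,e_\pm,e_+,e_-)-2C\big(g_\pm,e_\pm,\rho\,(e_+*e_-)\big)\\&+C\big(g_\pm,e_\mp,N(\pm2\lambda)C(e_\pm,e_\pm)\big).\end{aligned} \tag{9}$$

Whether $L$ vanishes does not depend on the choice of eigenvectors. The next two lemmas are proved in Appendices A and B.

**Lemma 1**

*Suppose that the eigenvalues of $J$ are $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_d$, with rationally independent real $\omega_r$, and that $L\ne0$ for each of them. Then Eq. 6 has a solution for which $|v(t)|$ is of exact order $|t|^{-1/2}$ as $t\to-\infty$.*

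**Lemma 2**

*Let $A$ be a fixed real invertible block matrix with zero diagonal blocks and a strongly connected graph. For almost all $(\rho,P)$ at which $J$ has imaginary spectrum:*

1) *the frequencies $\omega_r$ are rationally independent;*

2) *if the set of all objects is not balanced, then $L\ne0$ for every eigenvalue.*

## 6. Examples

**A stable interior zero.** Take two objects with two labels each and $b=0$. Reward the first for agreement and the second for disagreement. Eq. 5 holds with equal weights, so $\psi_1+\psi_2$ is a positive definite first integral at the uniform labeling. This interior zero is stable.

**An instability missed by linearization.** Take two objects with three labels and the all-or-none table

$$r_{12}=\begin{pmatrix}1&1&0\\0&1&0\\0&0&0\end{pmatrix},\qquad r_{21}=\begin{pmatrix}0&1&1\\1&0&1\\1&1&1\end{pmatrix}.$$

Relative to the third label, $A_{12}=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $A_{21}=-I$. The pair is not balanced.

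Let $P_1=(s,2s,1-3s)$ and $P_2=(s,s,1-2s)$. As $s\to0$, the eigenvalues of $A_{12}H_2A_{21}H_1/(\rho_1\rho_2s^2)$ tend to $-1$ and $-2$. Hence $J$ has imaginary spectrum for an open set of $P$, which corresponds to an open set of biases. By Theorem 2, the interior zero is unstable for almost all of them.

**A ring.** Place four objects with two labels each on a ring, with $A_{ij}A_{ji}<0$ on each link. Each link by itself is a rescaled zero-sum game. For almost all $(b,\rho)$, an interior zero is stable exactly when

$$A_{12}A_{23}A_{34}A_{41}=A_{21}A_{32}A_{43}A_{14}.$$

Suppose that links 23 and 41 are weak and the other two have different frequencies. Then the spectrum is imaginary whether or not this equality holds. Indeed, the block of $J^2$ on objects 1 and 3 is close to a diagonal matrix with distinct negative entries.

## 7. Conclusions

For every table and almost all biases and gains, the zeros on pairwise faces fall into two classes. Either some solution escapes in time $O(\delta^{-2})$, or all nearby solutions stay close for longer than any power of $1/\delta$. The class is determined by the unused supports, the spectrum and the linear equations of Eq. 5. In the cases of Theorem 2, Lyapunov stability is determined as well.

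Three matters are not settled. Nothing is asserted for the exceptional biases and gains. For a cluster with higher-order relations among its own members, only the necessity of (C1) and (C2) is obtained. Finally, Lyapunov stability is not decided when (C1)–(C3) hold with weights of both signs in a cluster, or with arcs between clusters.

## Appendix A

**Normal form.** By rational independence, a polynomial change of variables puts Eq. 7 in the Poincaré–Dulac form

$$\dot w_r=w_r\Big(\mathrm i\omega_r+\sum_sc_{rs}|w_s|^2\Big)+O(|w|^4),\qquad w\in\mathbb C^d. \tag{10}$$

The diagonal coefficients are given by the usual formula for the first Lyapunov coefficient [15]. Explicitly, for $\lambda=\mathrm i\omega_r$ and $e_-=\bar e_+$, the change of variables contains the terms

$$\tfrac12w_r^2N(2\lambda)C(e_+,e_+)+|w_r|^2N(0)C(e_+,e_-).$$

Substitute in Eq. 7, collect $w_r^2\bar w_r$, and apply the left eigenvector $Hg_+$. Since $N(0)=-H^{-1}$, this gives $c_{rr}=\lambda\Gamma_+/2$. Put $Q_{rs}=2\operatorname{Re}c_{rs}$. Then $Q_{rr}=\lambda L/2\ne0$.

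Eq. 6 has zero divergence because $A_{ii}=0$. So Eq. 10 preserves a smooth positive density $m$, and its divergence equals minus the derivative of $\log m$ along solutions. The quadratic part of that derivative has zero average over the phases of the $w_r$. The quadratic part of the divergence is $\sum_s(Q_{ss}+\sum_rQ_{rs})|w_s|^2$. Hence

$$\sum_rQ_{rs}=-Q_{ss}. \tag{11}$$

**An outgoing ray.** There is a nonzero vector $\theta\ge0$ with $(Q\theta)_r=1$ whenever $\theta_r>0$. If some $Q_{ss}>0$, take $\theta_s=1/Q_{ss}$ and the other entries zero.

Otherwise all $Q_{ss}<0$. By Nash's theorem on symmetric games [16], there are a probability vector $\theta$ and a number $\kappa$ with $(Q\theta)_r\le\kappa$ for all $r$, and with equality where $\theta_r>0$. By Eq. 11, $d\kappa\ge-\sum_sQ_{ss}\theta_s>0$. Divide $\theta$ by $\kappa$.

**A true solution.** Put $t=-e^\tau$ and $\zeta=e^{\tau/2}w$. For bounded $\zeta$,

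$$\frac{d\zeta_r}{d\tau}=\zeta_r\Big(\tfrac12-\mathrm ie^\tau\omega_r-\sum_sc_{rs}|\zeta_s|^2\Big)+O(e^{-\tau/2}).$$

Let $I=\{r:\theta_r>0\}$ and $0<\gamma<1/2$. Define $y_r=e^{\gamma\tau}(|\zeta_r|^2-\theta_r)$ for $r\in I$, and $y_r=e^{\gamma\tau}\zeta_r$ for $r\notin I$. As $\tau\to\infty$, uniformly for bounded $y$,

$$\frac{dy_I}{d\tau}=\big(\gamma-\operatorname{diag}(\theta_I)Q_{II}\big)y_I+o(1),$$

$$\frac{d|y_r|^2}{d\tau}=\big(2\gamma+1-(Q\theta)_r\big)|y_r|^2+o(1),\qquad r\notin I.$$

Choose $\gamma$ so that the matrix has no eigenvalue with zero real part and none of the scalar coefficients vanishes. Split $y$ into expanding and contracting parts $y^+,y^-$, with adapted Euclidean norms. Consider the box $|y^+|,|y^-|\le1$ for $\tau\ge\tau_0$, with $\tau_0$ large. There $|y^+|$ has positive derivative where it equals one, and $|y^-|$ has negative derivative where it equals one.

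Now apply Ważewski's retraction argument [17]. Start at $\tau_0$ with $y^-=0$, with $\zeta_r>0$ for $r\in I$, and with $y^+$ anywhere in the unit ball. If all these solutions left the box, the value of $y^+$ at exit would be a continuous retraction of the ball onto its sphere. This is impossible. (If there are no expanding coordinates, no solution can leave.) So one solution stays forever, and it satisfies $|t|\,|w_r|^2\to\theta_r$. ∎

## Appendix B

We may assume that the spectrum is imaginary on a set of positive measure. Then $\dim X=2d$, and $\chi(z)=\det(z-J)$ is even in $z$ for all parameter values.

From now on $\rho$ and $P$ may be complex, subject only to $\sum_\alpha P_i(\alpha)=1$. The forms $H,C,D$ and the product $*$ are polynomial in these parameters. Thus Eq. 9 makes sense for every admissible $\lambda$, even when $H$ is singular. Let

$$\mathcal V=\{(\rho,P,\lambda):\chi(\lambda)=0\}.$$

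An *edge* of $X_i^*$ is a difference of two distinct unit vectors.

### B.1. A scalar limit

Choose real $\xi_i\in X_i^*$ such that $M_{ij}=\xi_i\cdot A_{ij}\xi_j$ is nonzero whenever $A_{ij}\ne0$. Fix $P^0$. Given numbers $h_i$ and $\gamma_i\ne0$, put

$$P_i=P_i^0+\tau\xi_i/\gamma_i,\qquad\rho_i=-h_i\gamma_i^2/\tau^2.$$

As $\tau\to\infty$,

$$H_i\to h_i\xi_i^{\otimes2},\qquad\tau C_i\to2\gamma_ih_i^2\xi_i^{\otimes3}. \tag{12}$$

Let $h=\operatorname{diag}(h_i)$. In the limit, $\det(1-J/z)=\det(1-Mh/z)$. Pairing with the $\xi_i$ turns $e_\pm,g_\pm,N$ into the corresponding quantities for $(M,h)$.

Single out any object and call it 1. Let a prime on $M$ or $h$ denote deletion of this object, and define

$$F(z)=(z-M'h')^{-1}(M_{j1})_{j\ne1},\qquad B(z)=(z-M'^Th')^{-1}(M_{1j})_{j\ne1},$$

$$W(z)=\sum_{j\ne1}M_{1j}h_jF_j(z).$$

The Schur complement formula and differentiation of the inverse give

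$$\det(1-Mh/z)=\det(1-M'h'/z)\,\big(1-h_1W(z)/z\big),\qquad\frac{\partial W}{\partial h_j}=zB_jF_j. \tag{13}$$

No $F_j$ vanishes identically. Its terms of lowest degree in $h'$ correspond to the shortest paths from 1 to $j$. Different shortest paths have different sets of interior vertices, and so give different monomials. The same argument applies to $B_j$.

### B.2. Irreducibility and the first assertion

Put $s_{i\alpha}=1/(\rho_iP_i(\alpha))$. This is a birational change of parameters. The inverse of $H_i$ is the quadratic form $\sum_\alpha s_{i\alpha}\xi(\alpha)^2$ on $X_i^*$. Its determinant is the elementary symmetric polynomial $E_i$ of degree $|\Lambda_i|-1$ in the $s_{i\alpha}$.

The polynomial $E_i$ is irreducible. Two factors would be homogeneous and would use disjoint variables, so by counting degrees one would be a monomial. But no variable divides $E_i$.

The polynomial $\Phi(s)=\det(H^{-1}-A)$ has degree at most one in each variable, and its highest homogeneous part is $\prod E_i$. A factorization of $\Phi$ would therefore divide the objects into two nonempty groups, with each factor using the variables of one group. Writing $H=H_{(1)}+H_{(2)}$ accordingly, and setting the gains of either group to zero, we would obtain

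$$\det(1-AH)=\det(1-AH_{(1)})\det(1-AH_{(2)}).$$

Pass to the limit of Eq. 12, with 1 and $j$ in different groups. By Eq. 13, $W(1)$ would not depend on $h_j$. This contradicts $B_jF_j\not\equiv0$, so $\Phi$ is irreducible.

Since $\chi$ is monic, every component of $\mathcal V$ projects onto the parameter space. It therefore meets the open set where all $\rho_iP_i(\alpha)\ne0$. There $\lambda\neq0$, and the equation of $\mathcal V$ is $\Phi(\lambda s)=0$. Hence **$\mathcal V$ is irreducible**. It follows that a proper algebraic subset of $\mathcal V$ lies over a null set of real parameters.

An imaginary spectrum gives $\operatorname{tr}J^2\ne0$. Each $H_i$ is a combination of squares of edges, so there are objects $i,j$ and edges $\delta_i,\delta_j$ with

$$(\delta_i\cdot A_{ij}\delta_j)(\delta_j\cdot A_{ji}\delta_i)\ne0.$$

Give mass $1/2$ to each label of these edges, put $\rho_i=\rho_j=1$, and set all other gains to zero. At this parameter $J$ has exactly one pair of nonzero eigenvalues.

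On $\mathcal V$, denote the roots other than $\pm\lambda$ by $\pm\lambda_2,\dots,\pm\lambda_d$. For integers $m_r$ with $m_1\ne0$, take the product of $m_1\lambda+\sum_{r\ge2}m_r\lambda_r$ over all signs and orderings of these other roots. This is a polynomial in $\lambda$ and the coefficients of $\chi(z)/(z^2-\lambda^2)$, hence a polynomial function on $\mathcal V$. At the parameter just constructed it is a power of $m_1\lambda\ne0$. Its zeros therefore lie over a null set. A countable union proves the first assertion.

On the admissible part of $\mathcal V$, the condition $L=0$ is algebraic, since eigenvectors can be taken locally as columns of adjugate matrices. By irreducibility, the second assertion can fail only if

$$L=0\quad\text{at every admissible point of }\mathcal V. \tag{14}$$

We assume Eq. 14 and deduce Eq. 5.

### B.3. Every arc is reciprocated

Since $\chi$ is even, Eq. 13 shows that $W$ is odd and each $B_jF_j$ is even in $z$.

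We have $W=\sum_{m\ge1}W_m(h')z^{-m}\not\equiv0$, with $W_m$ homogeneous of degree $m$. For generic small $h'$, the three numbers

$$W(1),\qquad W(1)-\partial_zW(1),\qquad 2W(1)-W(2)$$

are therefore nonzero. With $h_1=1/W(1)$, the eigenvalue $\lambda=1$ of $Mh$ is then admissible. Direct substitution gives

$$e_\pm=(1/h_1,F(\pm1)),\qquad g_\pm\propto(1/h_1,B(\pm1)),$$

$$N_{j1}=\frac{F_j}{1-h_1W/z},\qquad N_{1j}=\frac{B_j}{1-h_1W/z}.$$

The normalizing factor of $g_\pm$ is the same for both signs, because the $B_jF_j$ are even. The denominator is even too.

The first two terms of Eq. 9 are sums over single objects. Their coefficient tensors are $\rho_i^3$ times polynomials of degree at most four in $P_i$. Thus in the limit of Eq. 12, $\tau^2L$ tends to a quadratic form in the $\gamma_i$, whose mixed coefficients come only from the last term of Eq. 9. The coefficient of $\gamma_1\gamma_j$ must vanish, which gives

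$$\sum_\pm\pm\Big[B_j(\pm2)F_j(\pm1)^2+B_j(\pm1)F_j(\mp1)F_j(\pm2)\Big]=0.$$

The function $\varphi(z)=B_j(z)/F_j(-z)$ is even, so this identity factors as

$$\big(\varphi(2)-\varphi(1)\big)\big(F_j(-2)F_j(1)^2-F_j(2)F_j(-1)^2\big)=0. \tag{15}$$

Suppose $M_{j1}\ne0$. At $h'=0$ the second factor equals $-M_{j1}^3$, so the first vanishes identically. Now $\varphi$ depends only on $h'/z$ and is continuous at $h'=0$. By repeatedly halving $h'$, it is constant. Hence

$$M_{j1}B_j(z)=-M_{1j}F_j(-z). \tag{16}$$

As $B_j\not\equiv0$, we get $M_{1j}\ne0$. Object 1 was arbitrary, so $A_{ij}\ne0$ if and only if $A_{ji}\ne0$.

### B.4. An identity at one object

Fix $i$, let $Y=\bigoplus_{j\ne i}X_j$, and put $T=A_{iY}H_YA_{Yi}$. First consider the *star* matrix, obtained from $A$ by deleting the blocks that do not involve $i$. For an admissible $\lambda$ of the star, put $\mu=\lambda^2$ and take

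$$TH_ie=\mu e,\quad T^TH_ig=\mu g,\quad f=A_{Yi}H_ie,\quad k=A_{iY}^TH_ig.$$

Then $e_\pm=(e,\pm f/\lambda)$ and, up to a common factor, $g_\pm=(g,\pm k/\lambda)$. The blocks $N_{ii}$ and $N_{YY}$ are even in $z$, while

$$N_{iY}(z)=z(z^2-TH_i)^{-1}A_{iY},\qquad N_{Yi}(z)H_i=zA_{Yi}H_i(z^2-TH_i)^{-1}.$$

All terms of $L$ therefore cancel except those containing both $C_i$ and $C_Y$. With $G=(4\mu-TH_i)^{-1}$ and $C'=C_Y$, their sum is a nonzero multiple of

$$Z=H_i\big(g,\,e*GA_{iY}C'(f,f)\big)-C'\big(k,f,A_{Yi}H_iG(e*e)\big). \tag{17}$$

**Two objects.** Here the star is $A$ itself, so Eq. 14 gives $Z=0$.

**More objects.** Fix $l\neq i$ and let $P_l$ have masses $p,1-p$ on the labels of an edge $\delta$. We claim that $Z=0$ with $C'=C_l$.

We have $H_l=\rho_lp(1-p)\delta^{\otimes2}$ and $C_l=\rho_l^2p(1-p)(1-2p)\delta^{\otimes3}$. Exchanging $p$ and $1-p$ changes the sign of $C_l$. It preserves $H$ and the first two terms of Eq. 9. By Eq. 14, the terms of $L$ containing $C_l$ exactly once sum to zero.

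Replace $\rho_i$ by $\rho_i/\varepsilon$ and each other $\rho_j$ by $\varepsilon\rho_j$, and substitute $v_i=\varepsilon\tilde v_i$. Eq. 7 then has the original $H$ and $C_i$, while $A_{YY}$ and $C_Y$ are multiplied by $\varepsilon$. This change of variables preserves each term of Eq. 9. Divide the vanishing sum by $\varepsilon$ and let $\varepsilon\to0$. Only the star terms containing $C_i$ and $C_l$ remain, which proves the claim.

**A second limit.** In either case, choose $\xi\in X_i^*$ with $\xi\cdot T\xi\ne0$. Represent elements of $X_i$ by vectors vanishing at the first label. Let $P_i$ be the unit vector of that label plus $\xi/t$, and put $\rho_i=-t^2$. Then

$$H_i(x,y)=(\xi\cdot x)(\xi\cdot y)-t\,\xi\cdot(xy),\qquad x*y=xy-\frac{(\xi\cdot x)y+(\xi\cdot y)x}{t}.$$

At $t=0$, the only nonzero eigenvalue of $TH_i$ is $\mu=\xi\cdot T\xi$, with $e=T\xi$ and $g=T^T\xi$. Continue these analytically in $t$. The corresponding $\lambda$ is admissible for small $t$.

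Let $\Pi$ project along $e$ onto the kernel of $H_i(g,\cdot)$. It commutes with $G$. Put $w=A_{iY}C'(f,f)$, so that $H_i(g,w)=C'(k,f,f)$. The components of $w$ and $e*e$ along $e$ contribute the same amount to the two terms of Eq. 17, namely

$$\frac{C'(k,f,f)\,H_i(g,e*e)}{3\mu H_i(g,e)}.$$

These contributions cancel. Every $u$ in the range of $\Pi$ satisfies

$$\xi\cdot u=t\,\frac{\xi\cdot(gu)}{\xi\cdot g}, \tag{18}$$

so $H_iu=O(t)$ if $u$ is bounded. Since $\Pi(e*e)=\Pi(e^2)$ is bounded, the rest of the second term tends to zero. With $u=G\Pi w$, the rest of the first term is

$$H_i(g,eu)-\frac{\xi\cdot u}{t}H_i(g,e).$$

By Eq. 18, this tends to the value of $\mu\,\xi\cdot((e-g)u)$ at $t=0$. There $4\mu u=w-(\xi\cdot w)e/\mu$ and $f=\mu A_{Yi}\xi$. Removing nonzero factors gives

$$\xi\cdot\Big\{(T\xi-T^T\xi)\big[(\xi\cdot T\xi)w-(\xi\cdot w)T\xi\big]\Big\}=0,\qquad w=A_{iY}C'(A_{Yi}\xi,A_{Yi}\xi). \tag{19}$$

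By B.3 and Eq. 12, $\xi\cdot T\xi$ is a nonzero polynomial in $\xi$ and the remaining parameters. If $l$ is the only neighbour of $i$, it could vanish for a particular edge, but the case $C'=C_l$ is used below only when $i$ has a second neighbour. So in all cases used, Eq. 19 is a polynomial identity.

### B.5. Opposite blocks are proportional

For $x,y,x'\in X_i$ with $x\ne0$, consider the identity

$$\xi\cdot\Big\{\big[(\xi\cdot y)x-(\xi\cdot x)y\big]\big[(\xi\cdot x')x-(\xi\cdot x)x'\big]\Big\}=0\quad\text{for all }\xi\in X_i^*. \tag{20}$$

It is linear in $x'$ and holds for $x'=x$. It implies $y\in\mathbb Rx$ in each of two situations.

**(a)** *It holds for all $x'\in X_i$.* Choose $\xi$ with no zero coordinate and $\xi\cdot x\ne0$. The second bracket ranges over the annihilator of $\xi$. So the coordinatewise product of $\xi$ with the first bracket is a multiple of $\xi$. The first bracket is then constant, that is, zero in $X_i$.

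**(b)** *The vector $x$ takes at least three values and $x'\notin\mathbb Rx$.* On the hyperplane $\xi\cdot x=0$, Eq. 20 reads $(\xi\cdot y)(\xi\cdot x')(\xi\cdot x^2)=0$. The last two factors are nonzero linear forms there, since $x^2$ is not a combination of $x$ and a constant. So the first factor vanishes on the hyperplane.

We now show that $A_{ji}^T$ is a multiple of $A_{ij}$ for each linked pair.

**Two objects.** Both blocks are invertible, and the case of two labels is trivial. Otherwise put $\rho_j=1$ and let $P_j$ have masses $q_1,q_2,q_3$ on any three labels, numbered 1, 2, 3. Let $\delta,\delta'$ be the edges from label 1 to labels 2 and 3. Put

$$x=A_{ij}\delta,\qquad y=A_{ji}^T\delta,\qquad x'=A_{ij}\delta',$$

and represent $f=A_{ji}\xi$ with $f_1=0$.

By Eq. 8, $w$ equals $A_{ij}H_j(f^2)$ modulo $T\xi=A_{ij}H_jf$. On these three labels $H_j$ has determinant $q_1q_2q_3$. So the square bracket in Eq. 19 is

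$$q_1q_2q_3\,f_2f_3(f_3-f_2)\,\big[(\xi\cdot x)x'-(\xi\cdot x')x\big].$$

The scalar factor is a nonzero polynomial. Cancel it and put $q_3=0$, so that $T=q_1q_2xy^T$. This gives Eq. 20.

As the third label varies, the vectors $x,x'$ span $X_i$. By (a), every edge is an eigenvector of $A_{ij}^{-1}A_{ji}^T$. The three edges of a triangle are dependent but pairwise independent, so they have the same eigenvalue. Hence this operator is scalar.

**More objects.** Let $j,l$ be different neighbours of $i$. In Eq. 19, take $C'=C_l$ and an edge $\delta$ with $A_{li}^T\delta\ne0$. Then $w$ is a nonzero scalar polynomial times $A_{il}\delta$. Cancel this scalar, set all gains in $Y$ other than $\rho_j$ to zero, and let $H_j\to\eta^{\otimes2}$ as in Eq. 12. We obtain Eq. 20 with

$$x=A_{ij}\eta,\qquad y=A_{ji}^T\eta,\qquad x'=A_{il}\delta,$$

for every $\eta\in X_j^*$.

The edges with $A_{li}^T\delta\ne0$ span $X_l^*$. Indeed, $A_{li}\ne0$, so they form a complete multipartite graph with at least two parts, which is connected. Thus Eq. 20 holds for all $x'$ in the sum of the ranges of the $A_{il}$, $l\ne j$. This is also true, trivially, if $j$ is the only neighbour of $i$.

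Suppose that one of the two blocks, say $A_{ij}$, has rank one. Since $A$ is invertible, these $x'$ together with a nonzero $x$ span $X_i$. By (a), $A_{ji}^T$ has the same range as $A_{ij}$. So $A_{ji}$ has rank one, and the same argument at $j$ shows that $A_{ij}^T$ and $A_{ji}$ have the same range. The two blocks are proportional.

Suppose instead that both blocks have rank at least two. By connectedness one of the objects, say $i$, has another neighbour, which supplies some $x'\ne0$. The vectors with at most two values form finitely many lines in $X_i$. So (b) applies for generic $\eta$, and $A_{ij}\eta\wedge A_{ji}^T\eta\equiv0$.

Choose two coordinates of $x$ that are independent linear forms $x_1,x_2$ in $\eta$. The identity $x_1y_2=x_2y_1$ gives $y_1=cx_1$ for a constant $c$. Then $x_1y_r=x_ry_1$ gives $y_r=cx_r$ for every $r$, as required.

### B.6. The weights agree around cycles

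For each linked pair we now have $A_{ji}^T=-c_{ij}A_{ij}$, with real $c_{ij}$ and $c_{ij}c_{ji}=1$.

Take a chordless cycle $1=i_1,i_2,\dots,i_m=j$. Exactly one path from 1 to $j$ has interior vertices $i_2,\dots,i_{m-1}$. Comparing the coefficients of $h_{i_2}\cdots h_{i_{m-1}}$ in Eq. 16 gives

$$M_{i_1i_2}M_{i_2i_3}\cdots M_{i_mi_1}=(-1)^mM_{i_2i_1}M_{i_3i_2}\cdots M_{i_1i_m}.$$

So the product of the $c_{ij}$ around this cycle is one. By splitting along chords, the same holds for every cycle. Hence $c_{ij}=c_i/c_j$ for some nonzero real $c_i$, which is Eq. 5. ∎

## Appendix C

**The exceptional parameters.** There are finitely many faces, so fix one. A point $P$ of it is a zero exactly when $b_i=-R_i(\cdot,P)$ in $X_i$ for all undecided $i$.

The map $P\mapsto-R(P)$ is smooth between spaces of equal dimension. By Sard's theorem, for almost all $b$, the matrix $A$ is invertible at every zero in the face, and these zeros are countable. The bias of an unused label does not move them. So for almost all $b$, no unused label is tied with a used one.

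The map $(\rho,P)\mapsto(\rho,-R(P))$ takes null sets to null sets. We may therefore discard any null set of $(\rho,P)$. In particular, we may assume $A_{ij}(P)\ne0$ for every arc.

The matrices $A$ and $J$ are block triangular with respect to the clusters, so the block of each cluster is invertible. For a pairwise cluster, apply Lemma 2 with the probabilities outside the cluster held fixed. The exceptional conditions define a countable union of semialgebraic sets, so Fubini's theorem applies. We may thus assume the conclusions of Lemma 2 for every pairwise cluster.

Multiplying the gains of one cluster by a common factor multiplies only its own frequencies by that factor. So on a pairwise face satisfying (C2), we may also assume that all the frequencies of $J$ are rationally independent.

**Theorem 1, part 1.** If (C1) fails, an unused label has strictly larger support. Near $P$ its probability grows exponentially, giving escape in time $O(\log(1/\delta))$.

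If (C2) fails, then $\operatorname{tr}J=0$ gives an eigenvalue with positive real part. The unstable manifold gives the same bound.

Suppose that (C2) holds and a pairwise cluster $U$ is not balanced. Perturb only the objects of $U$, within the face. The objects outside $U$ that influence $U$ cannot be reached from $U$, so they remain at rest. Hence $U$ follows Eq. 6 with its own block of $A$. Lemmas 1 and 2 give a solution of size $|t|^{-1/2}$ as $t\to-\infty$. Starting it at a time equal to a large negative multiple of $\delta^{-2}$ proves the assertion.

**Theorem 1, part 2.** Necessity follows from part 1. Assume (C1)–(C3). We first construct, for each $m$, a smooth function $V(v)$ comparable to $|v|^2$ with $\dot V=O(|v|^m)$ along Eq. 6.

Order the clusters so that arcs between them go from earlier to later ones. On a cluster $U$, the matrix $\Omega_U=(A_{ij}/c_j)$ is invertible and skew-symmetric. Let $\mathcal G$ be the space of formal vector fields vanishing at zero whose $U$-component is $\Omega_U\nabla_UK_U$, where $K_U$ depends only on $U$ and earlier clusters.

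The space $\mathcal G$ is a graded Lie algebra. Indeed, brackets of Hamiltonian fields are Hamiltonian, and so are their derivatives with respect to parameters. Eq. 6 belongs to $\mathcal G$. The internal terms have Hamiltonian $\sum_{i\in U}c_i\psi_i$, and the input from earlier clusters has a Hamiltonian linear in $v_U$.

Different clusters have disjoint spectra. So $J$ can be made block diagonal by adding to each $v_U$ a linear function of earlier variables, and this change preserves $\mathcal G$. In each cluster, choose complex coordinates $w_r$ along the eigenplanes, which are symplectically orthogonal.

The operator $\operatorname{ad}J$ is semisimple and preserves each homogeneous part of $\mathcal G$. Each such part is therefore the direct sum of its kernel and its image. Time-one maps of polynomial fields in $\mathcal G$ remove the image terms successively, up to degree $m$.

The remaining terms of degree at most $m$ commute with $J$. By rational independence, they are invariant under separate rotations of all the $w_r$. After averaging, their functions $K_U$ are invariant too, so these terms conserve each $|w_r|^2$. Take $V=\sum|w_r|^2$.

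Now let $\nu$ be the total probability of unused labels, and define $v$ from the used labels as before. Near $P$, the distance to $P$ in $K$ is comparable to $|v|+\nu$. By (C1), $\dot\nu\le-c\nu$ for some $c>0$. The equation for $v$ differs from Eq. 6 by $O(\nu)$. Hence, close to $P$ and for suitable constants $\kappa,\kappa'$,

$$\frac{d}{dt}(V+\nu)\le\kappa|v|^m+\kappa|v|\nu-c\nu\le\kappa'(V+\nu)^{m/2}. \tag{21}$$

If the initial distance is at most $\delta$, then $V+\nu$ remains $O(\delta)$ for a time of order $\delta^{1-m/2}$. Since $m$ is arbitrary, $P$ is polynomially stable.

**Theorem 2.** Suppose that (C1) holds and that Eq. 5 holds for all undecided objects with positive weights. Then $V=\sum c_i\psi_i$ is a positive definite first integral of Eq. 6. Eq. 21 holds without the term $\kappa|v|^m$, so $V+\nu$ is nonincreasing near $P$. Thus $P$ is stable.

Conversely, consider a stable zero in case 2. Theorem 1 gives (C1) and the balance of each cluster. Opposed pairs have arcs in both directions, so there are no arcs between clusters. On a link, Eq. 5 gives

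$$\operatorname{tr}(A_{ij}H_jA_{ji}H_i)=-\frac{c_i}{c_j}\operatorname{tr}(A_{ij}H_jA_{ij}^TH_i). \tag{22}$$

The last trace is positive, so $c_i/c_j>0$. The weights of each cluster have one sign, and can all be taken positive.

In case 1, corners are decided by (C1). A zero with exactly one undecided object is excluded by the invertibility of $A$. With two undecided objects, both blocks are invertible and there is one cluster.

For two objects, a change of the positive gains multiplies all the eigenvalues by a common positive factor. It also multiplies both terms of Eq. 17 by a common nonzero factor. The exceptional set of $P$ in Lemma 2 is therefore independent of $\rho$. So the proof of part 1 of Theorem 1 applies for every $\rho$ and almost all $b$, and a stable zero satisfies (C1)–(C3). By (C2), $\operatorname{tr}J^2<0$, so the pair is opposed. Eq. 22 again gives positive weights. ∎
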